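# A short proof that restricted RNLC graph languages are learnable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tani and Yamazaki showed that restricted RNLC graph languages whose Parikh images have a bounded number of periods can be identified from queries in polynomial time. Their proof rests on Takada's learning algorithm for semilinear sets. We give a self-contained proof with a direct learning procedure. Its analysis uses one extremal choice and two applications of the pigeonhole principle, and needs no assumption on the number of periods.

**Theorem.** Over a fixed set of terminal labels, the restricted RNLC graph languages can be identified in polynomial time from restricted subset queries and restricted superset queries.

*Keywords:* RNLC graph grammars, Parikh images, learning via queries

## 1 Introduction

This paper concerns the exact learning of sets of graphs in Angluin's query model [1]. The sets are described by restricted regular node-label-controlled (RNLC) graph grammars. The learner may ask whether the language of a grammar is contained in the target, or contains it, and is told only *yes* or *no*.

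Tani and Yamazaki [9, Theorem 3.2] proved that, for a fixed terminal alphabet and a fixed $t$, such a language is learnable in polynomial time if its Parikh image is a finite union of linear sets with at most $t$ periods each. Their procedure runs one copy of Takada's learner for semilinear sets [8] for each connection relation, translates the queries into grammars, and interleaves the copies. Termination and the time bound are taken from [8]. We prove the same learnability result, with the same queries and size measure, by a different procedure. It tests every small linear set with a subset query, and then tests the union of the accepted sets with a superset query. Testing all candidate components is a familiar method, as in the learning of formulas with short clauses or terms [11, 1].

The real task is to show that small linear sets suffice (Lemma 2.3). That statement is a form of the normal form theorem of Kopczyński and To [4, 3, 10], who applied it to PAC learning. To's proof [10] uses Carathéodory's theorem and bounds on minimal solutions of integer programs. Kopczyński's proof [3, Lemmas 2.1–2.6, Theorems 2.12–2.13] is the closest to ours. It splits a derivation into a skeleton and cycles, obtains small linear dependencies from Cramer's rule and a determinant bound, and exchanges cycles repeatedly inside an induction.

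We instead choose one lexicographically greatest decomposition, and both of the required bounds follow from it by counting. No linear algebra, convexity or iterated exchange is needed. The ingredients are classical. Removing loops while preserving the set of nonterminals goes back to Parikh [5]. Finding two equal sums by counting is the argument of Siegel's lemma [7], and Eisenbrand and Shmonin [2] used it to exchange generators of an integer cone. Lexicographically extremal solutions are a common device in integer programming; see, for example, [6]. No result of these papers is assumed below.

Section 2 describes restricted RNLC graph languages by small linear sets. Section 3 gives the learning algorithm and proves the theorem.

## 2 Restricted RNLC graph grammars and their Parikh images

### 2.1 Restricted RNLC graph grammars

Graphs are finite, nonempty, simple, undirected and node labeled, and isomorphic graphs are identified. As in [9], the set $\Delta=\{a_1,\dots,a_k\}$ of terminal labels is fixed. Constants in $O(\cdot)$ may depend on $k$, and $\mathbb N$ includes $0$.

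**Definition 2.1** A *restricted RNLC graph grammar* $G$ consists of a finite label set $\Sigma\supseteq\Delta$, a finite set of productions, a relation $conn\subseteq\Sigma\times\Sigma$, and a start graph. Labels outside $\Delta$ are *nonterminals*. Each production has the form $A\to a$ or $A\to aB$, where $a$ is a terminal and $A,B$ are nonterminals. The right-hand side $a$ stands for one node, and $aB$ for two adjacent nodes, with the indicated labels. We require that

- (1) $conn$ is symmetric;
- (2) $conn$ contains $\Delta\times(\Sigma-\Delta)$;
- (3) the start graph has one node.

To apply a production, delete a node labeled by its left-hand side and insert a copy of its right-hand side. An inserted node labeled $x$ is joined to a former neighbor of the deleted node labeled $y$ exactly when $(x,y)\in conn$. The language $L(G)$ consists of the graphs with only terminal labels that are obtainable from the start graph. The number of labels plus the number of productions is written $|G|$.

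We assume that the start node has a nonterminal label $S$. If its label is a terminal $a$, we use instead the grammar with one nonterminal and the single production $S\to a$.

**Definition 2.2** A *derivation* of length $\ell\ge1$ is a sequence of productions
$$A_1\to x_1A_2,\quad\dots,\quad A_{\ell-1}\to x_{\ell-1}A_\ell,\quad A_\ell\to x_\ell$$
with $A_1=S$. A *loop at $A$* of length $q\ge1$ is a sequence of productions $B_1\to y_1B_2,\ \dots,\ B_q\to y_qB_{q+1}$ with $B_1=B_{q+1}=A$.

### 2.2 Parikh images of restricted RNLC graph languages

**Definition 2.3** If $X$ is a graph, a derivation or a loop, its *Parikh vector* $\Psi(X)\in\mathbb N^k$ lists the numbers of occurrences of $a_1,\dots,a_k$ in $X$. The *Parikh image* of a graph language $L$ is $\Psi(L)=\{\Psi(X)\mid X\in L\}$.

For a symmetric relation $R$ on $\Delta$ and a nonzero $v\in\mathbb N^k$, let $K_R(v)$ be the graph with Parikh vector $v$ in which two distinct nodes are adjacent exactly when their labels are related by $R$. The next observation is essentially [9, Proposition 2.2].

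**Proposition 2.1** *Let $G$ be a restricted RNLC graph grammar, and let $R$ be the restriction of its relation $conn$ to $\Delta$. A derivation $D$ produces the graph $K_R(\Psi(D))$. Consequently $L(G)=\{K_R(v)\mid v\in\Psi(L(G))\}$.*

**Proof.** Before each step there is exactly one nonterminal node, and it is adjacent to all terminal nodes. Indeed, this holds at the start, and a new nonterminal node is joined to the new terminal node by the production and to the older ones by (1) and (2). Hence each new terminal node is joined to an older one exactly when their labels are related by $R$. Later steps do not change the adjacency of these two nodes. $\square$

**Definition 2.4** For $r\ge1$, let $T_r$ be the set of tuples $\tau=(b,p_1,\dots,p_k)$ of vectors in $\{0,\dots,r\}^k$ with $b\ne0$. The *linear set* of $\tau$, with *periods* $p_1,\dots,p_k$, is
$$\mathrm{Lin}(\tau)=\{b+c_1p_1+\dots+c_kp_k\mid c_1,\dots,c_k\in\mathbb N\}.$$

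The grammars used in our queries come from the standard construction for linear sets, as in [9, Lemma 2.4].

**Lemma 2.2** *Given a symmetric relation $R$ on $\Delta$ and a set $F\subseteq T_r$, one can construct, in time polynomial in $r$ and $|F|$, a restricted RNLC graph grammar $G(R,F)$ whose language is*
$$\bigcup_{\tau\in F}\{K_R(v)\mid v\in\mathrm{Lin}(\tau)\}.$$

**Proof.** Write $w(v)=a_1^{v_1}\cdots a_k^{v_k}$. For each $\tau=(b,p_1,\dots,p_k)\in F$, take a nonterminal $A_\tau$ and the rules
$$S\to w(b)\mid w(b)A_\tau,\qquad A_\tau\to w(p_i)\mid w(p_i)A_\tau\quad\text{for each }p_i\ne0.$$
Split each rule into a chain of at most $kr$ productions, using fresh nonterminals. Let $conn$ consist of $R$ and all pairs of a terminal and a nonterminal, in either order. The Parikh vectors of the derivations form the set $\bigcup_{\tau\in F}\mathrm{Lin}(\tau)$, so Proposition 2.1 gives the stated language. $\square$

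**Example 2.1** Let $k=2$, $R=\{(a_1,a_2),(a_2,a_1)\}$ and $\tau=((1,1),(1,0),(0,1))$. Then $G(R,\{\tau\})$ generates the complete bipartite graphs with nonempty sides labeled $a_1$ and $a_2$.

We now show that the Parikh image of every grammar is a union of small linear sets.

**Lemma 2.3** *Let $G$ be a restricted RNLC graph grammar with $n$ nonterminals, and put*
$$h=n^2,\qquad M=((k+1)h)^k,\qquad r_0=h+(h+1)^kMh.$$
*For every $v\in\Psi(L(G))$ there is a $\tau\in T_{r_0}$ such that $v\in\mathrm{Lin}(\tau)\subseteq\Psi(L(G))$.*

**Proof.** Fix a derivation with Parikh vector $v$, and let $U$ be the set of nonterminals occurring in it. Let $p_1,\dots,p_m$ be the distinct Parikh vectors of the loops of length at most $h$ at members of $U$. They are nonzero and have entries at most $h$, so $m\le(h+1)^k$.

Consider the pairs $(D,c)$ in which $D$ is a derivation whose set of nonterminals is $U$, and $c\in\mathbb N^m$. A loop at a member of $U$ can be inserted into $D$ any number of times. Thus every pair satisfies
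$$\Psi(D)+\sum_{i=1}^m c_ip_i\in\Psi(L(G)).\tag{$*$}$$
This vector equals $v$ for some pair, namely the fixed derivation with $c=0$. Since the $p_i$ are nonzero, it equals $v$ for only finitely many $c$. **Among the pairs that give $v$, choose $(D,c)$ with $c$ lexicographically greatest.**

*Fact 1: $D$ has length at most $h$.*

Suppose not, and let $A_1,A_2,\dots$ be the successive nonterminals of $D$. The pairs
$$\bigl(A_j,\ |\{A_1,\dots,A_j\}|\bigr),\qquad 1\le j\le h+1,$$
take at most $n^2=h$ values, so they agree at two indices $i<j$. Productions $i,\dots,j-1$ then form a loop at $A_i$ of length at most $h$, and each of $A_{i+1},\dots,A_j$ already occurs among $A_1,\dots,A_i$. Delete this loop from $D$, and add $1$ to the entry of $c$ that belongs to its Parikh vector. The set of nonterminals is still $U$ and the pair still gives $v$, but $c$ has become greater. This is a contradiction.

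*Fact 2: At most $k$ indices $i$ satisfy $c_i\ge M$.*

Suppose that $I$ is a set of $k+1$ such indices. There are $(M+1)^{k+1}$ vectors $x\in\{0,\dots,M\}^m$ that vanish outside $I$. Their sums $\sum_i x_ip_i$ have entries at most $(k+1)hM$, so the number of different sums is at most
$$\bigl((k+1)hM+1\bigr)^k\le((k+1)h)^k(M+1)^k=M(M+1)^k<(M+1)^{k+1}.$$
Hence two different such vectors $x,y$ have the same sum, say with $x$ lexicographically greater than $y$. Since $y_i\le c_i$ for every $i$, the vector $c+x-y$ lies in $\mathbb N^m$. It is lexicographically greater than $c$, and $(D,c+x-y)$ still gives $v$. This is again a contradiction.

Now put
$$b=\Psi(D)+\sum_{i:\,c_i<M}c_ip_i.$$
This vector is nonzero, and by Fact 1 its entries are at most $h+mMh\le r_0$. By Fact 2, at most $k$ of the $p_i$ have $c_i\ge M$. Let $\tau\in T_{r_0}$ consist of $b$ and these $p_i$, padded with zero vectors. Then $v\in\mathrm{Lin}(\tau)$, and $(*)$ gives $\mathrm{Lin}(\tau)\subseteq\Psi(L(G))$. $\square$

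## 3 Learning restricted RNLC graph languages

### 3.1 The problem

The setting is that of [9]. The learner knows $\Delta$ and must output a restricted RNLC graph grammar for an unknown restricted RNLC graph language $L_u$. It may submit any restricted RNLC graph grammar $G$ in either of two ways.

1. A *restricted subset query* asks whether $L(G)\subseteq L_u$.
2. A *restricted superset query* asks whether $L(G)\supseteq L_u$.

No counterexample accompanies the answer. Running time is measured against the *size* $s=\min\{|G| : L(G)=L_u\}$ of the target, where $G$ ranges over restricted RNLC graph grammars. The learner is not told $s$.

### 3.2 The learning algorithm

**Procedure COVER**

```
for r := 1, 2, 3, ... do
    for each symmetric relation R on Δ do
        F := { τ in T_r : the subset query G(R,{τ}) is answered yes }
        if the superset query G(R,F) is answered yes then
            output G(R,F) and halt
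```

**Lemma 3.1** *Suppose that $L_u$ is generated by a restricted RNLC graph grammar with $n$ nonterminals, and let $r_0$ be as in Lemma 2.3. Then COVER halts in a round $r\le r_0$, and its output generates $L_u$.*

**Proof.** By Lemma 2.2, the language of $G(R,F)$ is always a union of languages that passed a subset query, so it is contained in $L_u$. If it also passes the superset query, it equals $L_u$. Thus any output is correct.

Suppose that COVER reaches $r=r_0$ with $R$ equal to the restriction to $\Delta$ of the target grammar's connection relation. By Proposition 2.1, $L_u=\{K_R(v)\mid v\in\Psi(L_u)\}$. Hence $F$ contains every $\tau\in T_{r_0}$ with $\mathrm{Lin}(\tau)\subseteq\Psi(L_u)$. By Lemma 2.3, these linear sets cover $\Psi(L_u)$. Therefore $G(R,F)$ passes the superset query, and COVER halts. $\square$

**Theorem 3.2** *Fix the set $\Delta$ of terminal labels. For every restricted RNLC graph language $L_u$ of size $s$, COVER outputs a restricted RNLC graph grammar for $L_u$ in time polynomial in $s$, using only restricted subset and restricted superset queries. In particular, this holds for the languages whose Parikh images have at most $t$ periods, with a polynomial independent of $t$.*

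**Proof.** The target has a grammar with $n\le s$ nonterminals. By Lemma 3.1, COVER gives a correct output within $r_0=O(s^{4k+2})$ rounds. Each round treats at most $2^{k(k+1)/2}$ relations. For each relation it makes one superset query and at most $|T_{r_0}|\le(r_0+1)^{k(k+1)}$ subset queries. By Lemma 2.2, each query is constructed in time polynomial in $r_0$ and $|T_{r_0}|$. Since $k$ is fixed, the total time is polynomial in $s$. $\square$
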